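# Fractional Subadditivity of Entropy Far from Equality: A Sharp Dimension-Free Inverse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Shearer's inequality for a fractional partition that separates every pair of indices with weight at least $\sigma>0$. Equality forces independence. We determine how much independence survives when the gap is large. Suppose that finite-valued random variables have gap at most $\sigma\Delta$, where $\Delta\ge4$, and let $0<\delta\le1/4$. After an event of probability at most $\delta$ is discarded, their law is a mixture whose information cost and average relative entropy from product measures are both $O(\Delta\sqrt{\log(\Delta/\delta)})$. The implied constant does not depend on the number of variables, the alphabets, or the partition. The bound is optimal up to an absolute constant for all such $\Delta$ and $\delta$. For finite alphabets and pair-separating fractional partitions, this answers a question of Austin on the structure behind Shearer gaps. It also gives dimension-free inverse theorems for the discrete Finner and uniform cover inequalities.

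## I. Introduction

Entropy is submodular. Hence the joint entropy of $X_1,\dots,X_n$ is at most a weighted sum of the entropies of subcollections, whenever the weights form a fractional partition [1]. This statement contains Han's inequality and Shearer's lemma for uniform covers [2]. It also underlies the projection inequalities of Loomis–Whitney, Bollobás–Thomason [3], and Finner [4].

Jakhar, Kurri, Chillara, and Prabhakaran [5] proposed the gap in this inequality as a multivariate mutual information. They showed that it vanishes only under independence if every pair of indices is separated with weight at least $\sigma>0$. Extending a lemma of Ellis, Friedgut, Kindler, and Yehudayoff [6], they also showed that a gap of at most $\sigma\Delta$ gives $I(X_i;X_{[1:n]\setminus\{i\}})\le\Delta$ for each $i$. These estimates treat one coordinate at a time. Adding them loses a factor of order $n$, and for binary variables they are empty once $\Delta\ge\log2$.

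Austin [7] treated larger values of one particular gap, the dual total correlation. He proved that if it is $o(n)$, then the law is a low-information mixture of measures close to products in transportation distance. He asked whether the other Shearer gaps have structure theorems of this kind [7, Question 9.4]. For general families, submodularity bounds every cut by the sum over any family of cuts that separates all pairs [8], [9, Lemma 2.5]. Such a family has at least $\log_2n$ members. Chekuri, Ueltzen, and Vondrák [9, Theorem 2.12] used Reed–Muller codes to show that some dependence on $n$ is unavoidable in bounds of this type, even for pairwise independent cuts.

We show that for entropy the dependence on $n$ disappears once a rare event is removed, and we find what replaces it. Throughout, the alphabets are finite and $\sigma>0$. Our contributions are the following.

- A gap of at most $\sigma\Delta$, with $\Delta\ge4$, implies that outside an event of probability $\delta\le1/4$ the law is a mixture of near-products, at total cost $O(\Delta\sqrt{\log(\Delta/\delta)})$ (Theorem 2). To our knowledge, no bound independent of $n$ was known in this range for general fractional partitions.
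- This order is optimal jointly in $\Delta$ and $\delta$, already for binary variables (Theorem 3).
- The same bound controls all bipartitions simultaneously (Corollary 1). Austin's conclusion holds whenever the gap is $o(\sigma n/\sqrt{\log n})$, and this threshold is exact (Corollary 2).
- We obtain dimension-free inverse theorems for the discrete Finner and uniform cover inequalities (Corollaries 3 and 4). The stability theorems in [6] and [10] concern near-equality, whereas ours allow a deficit by any factor.

## II. Preliminaries

*Notation:* We write $[1:n]=\{1,\dots,n\}$, with $n\ge2$. The vector $X=(X_1,\dots,X_n)$ has law $P$ on a finite product set, and $P_E=P(\cdot\mid E)$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. We put

$$\mathsf h(\mu,\nu)=1-\sum\sqrt{\mu\nu},\qquad \mathsf B(\mu,\nu)=-\log\sum\sqrt{\mu\nu}.$$

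Recall that $\mathsf h\in[0,1]$ is jointly convex, that $2\mathsf h(\mu,\nu)\le D(\mu\|\nu)$, and that $\mathsf h(\mu,\nu)\le2\mathsf h(\mu,\rho)+2\mathsf h(\rho,\nu)$.

**Definition 1 (Fractional Partition, Weight, and Separation).** Nonnegative weights $\gamma(S)$, $S\subseteq[1:n]$, form a *fractional partition* if $\sum_{S\ni i}\gamma(S)=1$ for every $i$. Its *weight* and *separation* are

$$w(\gamma)=\sum_S\gamma(S),\qquad \sigma(\gamma)=\min_{i\ne j}\sum_{S:\,i\in S,\ j\notin S}\gamma(S).$$

We allow weight on $\emptyset$ and on $[1:n]$.

**Theorem 1 ([1]).** *For every fractional partition $\gamma$, both*

$$\mathrm{Gap}_{\rm U}(P,\gamma)=\sum_S\gamma(S)H(X_S)-H(X),\qquad \mathrm{Gap}_{\rm L}(P,\gamma)=H(X)-\sum_S\gamma(S)H(X_S\mid X_{S^c})$$

*are nonnegative.*

The upper gap is the $(\mathcal F,\gamma)$-mutual information of [5]. It is at most the total correlation $\mathrm{TC}(X)=\sum_iH(X_i)-H(X)$ [5, Theorem 5].

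If $\sigma(\gamma)>0$, then $w(\gamma)>1$. The dual partition $\bar\gamma(S^c)=\gamma(S)/(w(\gamma)-1)$ then satisfies

$$\frac{\mathrm{Gap}_{\rm U}(P,\bar\gamma)}{\sigma(\bar\gamma)}=\frac{\mathrm{Gap}_{\rm L}(P,\gamma)}{\sigma(\gamma)}.\tag{1}$$

For a finite-valued $J$, averaging over its values gives $\mathrm{Gap}_{\rm U}(X)-\mathrm{Gap}_{\rm U}(X\mid J)=\sum_S\gamma(S)I(X_S;J)-I(X;J)$. Hence

$$\mathrm{Gap}_{\rm U}(X\mid J)-H(J)\le\mathrm{Gap}_{\rm U}(X)\le\mathrm{Gap}_{\rm U}(X\mid J)+(w(\gamma)-1)I(X;J).\tag{2}$$

**Definition 2 (Mixture Cost).** Let

$$\mathrm{Mix}(P)=\inf_W\ \{I(X;W)+\mathrm{TC}(X\mid W)\},$$

where $W$ ranges over finite-valued variables jointly distributed with $X$.

The term $\mathrm{TC}(X\mid W)$ is the average relative entropy of the components $P_{X|W}$ from the products of their marginals. For every $A\subseteq[1:n]$,

$$I(X_A;X_{A^c})\le\mathrm{Mix}(P),\tag{3}$$

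because $I(X_A;X_{A^c})\le I(X_A;W)+I(X_A;X_{A^c}\mid W)$.

## III. An Inverse Theorem for Fractional Subadditivity

**Theorem 2.** *Let $\gamma$ be a fractional partition with $\sigma=\sigma(\gamma)>0$. Let $\Delta\ge4$ and $0<\delta\le1/4$. If $\mathrm{Gap}_{\rm U}(P,\gamma)\le\sigma\Delta$ or $\mathrm{Gap}_{\rm L}(P,\gamma)\le\sigma\Delta$, then there is a set $E$ with $P(E)\ge1-\delta$ and*

$$\mathrm{Mix}(P_E)\le C\Delta\sqrt{\log(\Delta/\delta)}.$$

**Theorem 3.** *For all $\Delta\ge4$ and $0<\delta\le1/4$, there are $n$, a law $P$ on $\{0,1\}^n$, and a fractional partition $\gamma$ with $w(\gamma)=2$ and $\sigma(\gamma)\ge1/2$, such that $\mathrm{Gap}_{\rm U}(P,\gamma)\le\sigma(\gamma)\Delta$ and*

$$\mathrm{Mix}(P_E)\ge c\Delta\sqrt{\log(\Delta/\delta)}\qquad\text{whenever }P(E)\ge1-\delta.$$

The proofs are in Appendices E and F. The example in Theorem 3 is the code of [9], mixed with a point mass.

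**Remark 1.** Letting $\delta\to0$ in Theorem 3 shows that the exceptional event is necessary. The dependence on $\sigma$ is also optimal, since averaging $\gamma$ with the trivial partition $\{[1:n]\}$ scales the gap and the separation by the same factor. Theorem 2 makes no claim that the cost tends to zero with the gap, and its constant is not optimized.

**Remark 2.** By (2), every fractional partition $\gamma'$ satisfies $\mathrm{Gap}_{\rm U}(P_E,\gamma')\le w(\gamma')\mathrm{Mix}(P_E)$. So the structure in Theorem 2 in turn forces a small gap. In particular, the $(\mathcal F,\gamma)$-mutual informations of bounded weight and with separation bounded below all control one another, up to a rare event and the square root of a logarithm.

The proof of Theorem 2 has three ingredients. The first reduces to a well-conditioned partition. Fix $s_0=402^{-6}$.

**Lemma 1.** *If $\sigma(\gamma)>0$, there is a fractional partition $\gamma'$ with $\sigma(\gamma')\ge s_0$ and $w(\gamma')\le1/s_0$ such that $\mathrm{Gap}_{\rm U}(P,\gamma')\le C\,\mathrm{Gap}_{\rm U}(P,\gamma)/\sigma(\gamma)$ for every $P$.*

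Let $R(p)$ contain each index independently with probability $p$, and define

$$\Lambda(P)=\int_0^1\mathbb E\,I(X_{R(p)};X_{R(p)^c})\,dp.$$

This is a normalization of the complexity measure of Tononi, Sporns, and Edelman [11]. Say that $P$ is *$M$-covered* if $P\le\sum_{v=1}^NQ_v$ pointwise, where the $Q_v$ are product probability measures, not necessarily distinct, and $N\le e^M$.

**Lemma 2.** *The following hold.*

1. *$\mathrm{Mix}(P)\le10\Lambda(P)$.*
2. *For $0<\theta\le1/2$, there is a set $E$ with $P(E)\ge1-\theta$ such that $P_E$ is $C(\mathrm{Mix}(P)+1)/\theta$-covered.*

The main step is the next proposition.

**Proposition 1.** *Suppose that $\sigma(\gamma)\ge s_0$ and $w(\gamma)\le1/s_0$. If $P$ is $M$-covered with $M\ge2$, then*

$$\Lambda(P)\le C\,(\mathrm{Gap}_{\rm U}(P,\gamma)+1)\sqrt{\log M}.$$

To prove it, we reveal the coordinates at independent random times and shift those times slightly, using random multiples of the sets in the partition. Integration by parts, in the spirit of the interpolation proof of the Sudakov–Fernique inequality [12], bounds the conditional mutual informations of all pairs that the random sets separate well.

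A union bound over the remaining pairs would depend on $n$. We avoid it by placing the shifted revealing process between two unshifted ones. Those pairs then carry only a small fraction of $\Lambda(P)$. Finally, alternating Proposition 1 with Lemma 2 lowers $M$ from any finite value to a power of $\Delta/\delta$.

## IV. Implications for Cuts and Mixtures

The corollaries in this section and the next are proved in Appendix G.

**Corollary 1.** *Under the hypotheses of Theorem 2, the following hold.*

1. *Under $P_E$, every $A\subseteq[1:n]$ satisfies $I(X_A;X_{A^c})\le C\Delta\sqrt{\log(\Delta/\delta)}$.*
2. *Some product measure $Q$ satisfies $\mathsf B(P,Q)\le C\Delta\sqrt{\log\Delta}$.*

Let $\bar d_n$ be the transportation distance for the normalized Hamming metric.

**Corollary 2.** *Consider a sequence of pairs $(P,\gamma)$ with $n\to\infty$, $\sigma(\gamma)>0$, and arbitrary finite alphabets. If $\mathrm{Gap}_{\rm U}(P,\gamma)/\sigma(\gamma)=o(n/\sqrt{\log n})$, then there are variables $W$ with*

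$$I(X;W)=o(n),\qquad \mathbb E\,\bar d_n\Big(P_{X|W},\prod_iP_{X_i|W}\Big)=o(1).$$

*The hypothesis cannot be weakened to $O(n/\sqrt{\log n})$, even for binary alphabets and $\sigma(\gamma)\ge1/2$.*

This is the conclusion of [7, Theorem A] in asymptotic form, now for every pair-separating fractional partition.

## V. Applications

### A. Finner's Inequality

Let $g_S$ be probability mass functions on the coordinates in $S$. Finner's inequality [4] states that $Z=\sum_x\prod_Sg_S(x_S)^{\gamma(S)}\le1$.

**Corollary 3.** *Let $\sigma=\sigma(\gamma)>0$ and $\Delta\ge4$. If $Z\ge e^{-\sigma\Delta}$, then a single product measure $Q$, with marginals $Q_S$, satisfies*

$$\frac1{w(\gamma)}\sum_S\gamma(S)\,\mathsf B(g_S,Q_S)\le C\Delta\sqrt{\log\Delta}.$$

### B. The Uniform Cover Inequality

For a finite nonempty $A\subset\mathbb Z^n$ with projections $A_S$, the uniform cover inequality [3] states that $|A|\le\prod_S|A_S|^{\gamma(S)}$.

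**Corollary 4.** *Let $\sigma=\sigma(\gamma)>0$ and $L\ge e^4$. If $\prod_S|A_S|^{\gamma(S)}\le L^\sigma|A|$, then there are $N\le L^{C\sqrt{\log\log L}}$ product measures $Q_v$ such that the sets*

$$\{x:Q_v(x)\ge1/(N|A|)\}$$

*cover at least $99\%$ of $A$. The order of the exponent cannot be improved.*

Each covering set has at most $N|A|$ points and is defined by one additive constraint $\sum_iu_i(x_i)\le t$. This resembles a Freiman–Ruzsa covering theorem. Here, however, a bound polynomial in $L$ is false.

## Appendix A: Proof of Lemma 1

Put $f(S)=H(X_S)-\sum_{i\in S}H(X_i\mid X_{[1:i-1]})$. This function is submodular and nonnegative, and it vanishes on $\emptyset$ and $[1:n]$. For every fractional partition, $\mathrm{Gap}_{\rm U}(P,\gamma)=\sum_S\gamma(S)f(S)$.

Call nonnegative weights $\mu$ on subsets *$s$-admissible* if:

- every index is covered with the same total weight $\rho\le1$;
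- for $i\ne j$, the sets containing $i$ but not $j$ have total weight at least $s>0$.

Write $\mu(f)=\sum_S\mu(S)f(S)$. The partition $\gamma$ is $\sigma(\gamma)$-admissible.

Given an $s$-admissible $\mu$, set $t=s^{-1/2}$ and $\ell=3+2s^{-1/3}$. Take independent Poisson variables $N_S$ of means $t\mu(S)$, and let $Z_i=\sum_{S\ni i}N_S$. Choose $u$ independently and uniformly in $[t\rho-\ell,t\rho+\ell]$. Let $\mu'$ be the law of $A=\{i:Z_i>u\}$.

The Lovász extension of a submodular function is convex and positively homogeneous [13]. Thus $\int_{\mathbb R}f(\{i:Z_i>u\})\,du\le\sum_SN_Sf(S)$. Since $f\ge0$,

$$\mu'(f)\le\frac{t}{2\ell}\,\mu(f).\tag{4}$$

All $Z_i$ have the same law, so $\mu'$ covers all indices equally. Hence $\Pr(i\in A,j\notin A)$ is half the probability that $A$ separates $i$ and $j$. This gives

$$\Pr(i\in A,\ j\notin A)\ge\frac1{4\ell}\Pr(Z_i\ne Z_j,\ |Z_i-t\rho|\le\ell-1).$$

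Write $Z_i=Z_i'+N_1$ and $Z_j=Z_j'+N_2$. Here $N_1,N_2$ are Poisson of mean $ts\le1$, independent of each other and of $(Z_i',Z_j')$. By Chebyshev's inequality, $|Z_i'-t\rho|\le\ell-2$ with probability at least $1-s^{1/6}/4$.

Given $(Z_i',Z_j')$, at least two of the outcomes $(N_1,N_2)=(0,0),(1,0),(0,1)$ give $Z_i\ne Z_j$. Each has probability at least $tse^{-2ts}$. Therefore $\mu'$ is $s'$-admissible with

$$s'=\frac{ts}{2\ell}e^{-3s^{1/6}}\ge\frac{s^{5/6}}{201}\ge2\min(s,s_0).$$

By (4), $\mu'(f)/s'\le e^{3s^{1/6}}\mu(f)/s$.

Apply this step to $\gamma$, and repeat it until the parameter is at least $s_0$. The parameter at least doubles while it is below $s_0$, so the product of the factors $e^{3s^{1/6}}$ is bounded by an absolute constant. We obtain an $s$-admissible probability measure $\mu$, not depending on $P$, with

$$s_0\le s\le\rho,\qquad \mu(f)/s\le C\gamma(f)/\sigma(\gamma).$$

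Take $\gamma'=\mu/\rho$. ∎

## Appendix B: Proof of Lemma 2

*Proof of Part 1).* Conditioning on a random set of coordinates is the device used in [7]. Let $\phi(p)=\mathbb EH(X_{R(p)})-pH(X)$. Then

$$\phi'(p)+H(X)=\sum_i\mathbb EH(X_i\mid X_{R(p)\setminus\{i\}}).\tag{5}$$

So $\phi$ is concave, and $\phi(0)=\phi(1)=0$. It follows that

$$\Lambda=2\int_0^1\phi\ge\phi(1/2),\qquad \phi'(1/2)\le2\phi(1/2).$$

Take $A=R(1/2)$ independently of $X$, and put $B=A^c$. Given $(X,A)$, draw independently $X_A'\sim P(\cdot\mid X_B)$ and $X_B'\sim P(\cdot\mid X_A)$. Let $W=(A,X_A',X_B')$. Conditional independence gives

$$I(X;W)\le2\,\mathbb EI(X_A;X_B)=4\phi(1/2)\le4\Lambda.$$

Given $A$, both $(X_A',X_B)$ and $(X_A,X_B')$ have law $P$. Using (5),

$$\sum_iH(X_i\mid W)\le\mathbb E\Big[\sum_{i\in B}H(X_i\mid X_A)+\sum_{i\in A}H(X_i\mid X_B)\Big]=H(X)+\phi'(1/2).$$

Hence $\mathrm{TC}(X\mid W)\le\phi'(1/2)+I(X;W)\le6\Lambda$.

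*Proof of Part 2).* We use a standard random covering argument. Choose $W$ with cost at most $\mathrm{Mix}(P)+1$, and let $Q_\omega=\prod_iP_{X_i|W=\omega}$. Put

$$L_1(x,\omega)=\log\frac{P(x\mid\omega)}{P(x)},\qquad L_2(x,\omega)=\log\frac{P(x\mid\omega)}{Q_\omega(x)}.$$

Since $\mathbb Ee^{-L_r}\le1$ for $r=1,2$, we have $\mathbb E(|L_1|+|L_2|)\le\mathrm{Mix}(P)+5$. Let $a=4(\mathrm{Mix}(P)+5)/\theta$. Call $\omega$ *good for $x$* if $|L_1|+|L_2|\le a$. In that case $P(x)\le e^aQ_\omega(x)$.

Apply Markov's inequality twice. For a set of $x$ of probability at least $1-\theta/2$, the good values of $\omega$ have posterior probability at least $1/2$. They therefore have prior probability at least $e^{-a}/2$.

Draw $\lceil e^{2a}\rceil$ independent values of $W$. Each such $x$ receives no good value with probability at most $\exp(-e^a/2)\le\theta/2$. So for some draw, the set $E$ of points that receive a good value has $P(E)\ge1-\theta$. Repeating each drawn $Q_\omega$ exactly $\lceil2e^a\rceil$ times shows that $P_E$ is $4a$-covered. ∎

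## Appendix C: Estimates Used in Proposition 1

### 1. A bound on mutual information

For $K\ge1$, define

$$\mathsf T_K(\mu\|\nu)=\sum_a\mu(a)\Big(\log\frac{\mu(a)}{\nu(a)}-K\Big)_+.$$

**Lemma 3.** *We have $D(\mu\|\nu)\le CK\mathsf h(\mu,\nu)+\mathsf T_K(\mu\|\nu)$. For finite-valued $X_1,X_2,W$,*

$$I(X_1;X_2)\le CK\,I(X_1;X_2\mid W)+C\,\mathbb E\big[D(P_{X_1|W}\|P_{X_1})\,\mathsf h(P_{X_2|W},P_{X_2})\big]+\mathsf T_K(P_{X_1X_2}\|P_{X_1}P_{X_2}).$$

*Proof.* Let $\psi(u,v)=u\log(u/v)-u+v$. It is jointly convex and at least $(\sqrt u-\sqrt v)^2$.

If $u\le4v$, then $\psi(u,v)\le9(\sqrt u-\sqrt v)^2$. If $u>4v$, then $u\le4(\sqrt u-\sqrt v)^2$ and

$$\psi(u,v)\le Ku+u(\log(u/v)-K)_+.\tag{6}$$

Summing proves the first assertion.

For any $\tilde u\ge0$, we also have

$$\psi(u,v)\le CK\psi(u,\tilde u)+C\psi(\tilde u,v)+u(\log(u/v)-K)_+.\tag{7}$$

There are three cases.

- If $u\le4v$, use the triangle inequality for square roots.
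- If $u>4v$ and $\tilde u\ge u/2$, use $\psi(\tilde u,v)\ge\psi(u/2,v)\ge c\psi(u,v)$.
- If $u>4v$ and $\tilde u<u/2$, use $\psi(u,\tilde u)\ge cu$ and (6).

Apply (7) with $u=P_{X_1X_2}$, $v=P_{X_1}P_{X_2}$, and $\tilde u=\mathbb E[P_{X_1|W}P_{X_2|W}]$. By convexity, $\sum\psi(u,\tilde u)\le I(X_1;X_2\mid W)$.

It remains to bound $\sum\psi(\tilde u,v)$. Fix $(a,b)$ with $v(a,b)>0$, and put

$$\alpha=\frac{P_{X_1|W}(a)}{P_{X_1}(a)},\qquad \beta=\frac{P_{X_2|W}(b)}{P_{X_2}(b)},\qquad x=|\alpha-1|,\qquad y=|\beta-1|.$$

Since $\mathbb E\alpha=\mathbb E\beta=1$, we have $|\tilde u/v-1|\le\mathbb Exy$ and $\mathbb E(1+x+y)\le5$.

The function $\vartheta(r,s)=r\log(1+r/s)$ is jointly convex, increasing in $r$, and decreasing in $s$. Moreover, $\psi(r,1)$ and $\vartheta(|r-1|,1)$ are comparable up to absolute constants. Hence

$$\psi(\tilde u/v,1)\le C\vartheta(\mathbb Exy,5)\le C\,\mathbb E\,\vartheta(xy,1+x+y).$$

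Considering $y\le1$ and $y\ge1$ separately gives

$$\vartheta(xy,1+x+y)\le2x\log(1+x)\frac{y^2}{1+y}\le C\psi(\alpha,1)(\sqrt\beta-1)^2.$$

Multiply by $v(a,b)$ and sum over $(a,b)$. ∎

### 2. A continuous-time revealing process

Let $p(t)=1/(1+e^{-t})$ and $\varphi=p'=p(1-p)$. Shifting $t$ by $s$ changes each of $p$, $1-p$, and $\varphi$ by a factor of at most $e^{|s|}$.

Let $Y_1,\dots,Y_n$ be independent of each other and of $X$, with distribution function $p$. Fix $0<\epsilon\le1$ and $z\in[0,\epsilon]^n$. At time $t\in\mathbb R$, write $p=p(t)$ and

$$R=\{i:Y_i\le t\},\quad U=\{i:Y_i\le t+z_i\},\quad R^+=\{i:Y_i\le t+\epsilon\},\quad O=(R^+)^c.$$

Thus $R\subseteq U\subseteq R^+$, and only $U$ depends on $z$. Entropies involving these sets are evaluated for fixed sets and then averaged. All integrals in $t$ are over $\mathbb R$. Define

$$g_i^z(t)=\mathbb EH(X_i\mid X_{U\setminus\{i\}}),\qquad b_i(z)=\int\varphi(t+z_i)g_i^z(t)\,dt,$$

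$$a_{ij}(z)=\int\varphi(t+z_i)\varphi(t+z_j)\,\mathbb EI(X_i;X_j\mid X_{U\setminus\{i,j\}})\,dt\quad(i\ne j),$$

and $\lambda_i(z)=\sum_{j\ne i}a_{ij}(z)$.

The number $b_i(z)$ is the mean entropy of $X_i$ given its predecessors, when the indices are ordered by $Y_i-z_i$. The chain rule therefore gives

$$\sum_{i\in S}b_i(z)\le H(X_S),\qquad \sum_ib_i(z)=H(X).\tag{8}$$

The function $g_i^z(t)$ is multilinear in the probabilities $p(t+z_j)$, $j\ne i$. Differentiation and integration by parts give

$$\partial_jb_i=-a_{ij}\quad(j\ne i),\qquad \partial_ib_i=\lambda_i=\int\varphi(t+z_i)(-g_i^z)'(t)\,dt.\tag{9}$$

Write $P_{i|V}$ for the random conditional law of $X_i$ given $X_V$, and similarly $P_{ij|V}$. Set

$$\mathcal D^z=\sum_{i\in O}D(P_{i|R^+}\|P_{i|U}).$$

**Lemma 4.** *With $\Lambda=\Lambda(P)$, we have*

$$\sum_i\lambda_i(0)=\Lambda,\qquad \lambda_i(z)\ge\frac{\lambda_i(0)}e,\qquad \int p\,\mathbb E\mathcal D^z\,dt\le e\epsilon\Lambda.$$

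*Proof.* By (5) and (9),

$$\sum_i\lambda_i(0)=\int_0^1p(1-p)(-\phi''(p))\,dp=2\int_0^1\phi=\Lambda.$$

Since $R\subseteq U\subseteq R^+$, we have $g_i^0(t+\epsilon)\le g_i^z(t)\le g_i^0(t)$. The functions $g_i^0$ and $g_i^z$ are either both constant, or both strictly decreasing with the same range. In the first case both values of $\lambda_i$ vanish. In the second, their inverses satisfy $t^0(y)-\epsilon\le t^z(y)\le t^0(y)$. Since $\lambda_i(z)=\int\varphi(t^z(y)+z_i)\,dy$, the second assertion follows.

Finally, $\mathbb E\mathcal D^z\le(1-p)\sum_i(g_i^0(t)-g_i^0(t+\epsilon))$, and

$$\int\varphi(t)\big(g_i^0(t)-g_i^0(t+\epsilon)\big)\,dt=\int\!\!\int_0^\epsilon\varphi(t-s)(-g_i^0)'(t)\,ds\,dt\le e\epsilon\lambda_i(0).\quad∎$$

### 3. Moment bounds

**Lemma 5.** *Let $\bar Q=N^{-1}\sum_{v=1}^NQ_v$ be a mixture of products, with $N\le e^M$ and $M\ge2$. Suppose that $e^{-M}\bar Q\le P\le e^M\bar Q$. Let $K=C_1M$, where $C_1$ is a sufficiently large absolute constant. Then, for every $z\in[0,\epsilon]^n$,*

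$$\int p^2\,\mathbb E(\mathcal D^z)^2dt\le CK^2\Lambda+1,\tag{10}$$

$$\int p^2\,\mathbb E\sum_{i\ne j\in O}\mathsf T_K(P_{ij|U}\|P_{i|U}P_{j|U})\,dt\le1.\tag{11}$$

*Proof.* Write $Q_v=\prod_iq_{v,i}$, and put

$$h_i(v,v')=\mathsf h(q_{v,i},q_{v',i}),\qquad h_O=\sum_{i\in O}h_i,\qquad h=\sum_{i=1}^nh_i.$$

Let $\pi$ and $\pi^+$ be the posterior laws of $v$ under $\bar Q$, given $X_U$ and $X_{R^+}$ respectively. Under $P$, the conditional law of $X_O$ given $X_U$ is within a factor $e^{2M}$ of the corresponding marginal of $\sum_v\pi_vQ_v$. The same holds for $X_{R^+}$ and $\pi^+$.

Let $*$ maximize $\pi$, so that $\pi_*\ge e^{-M}$. Define

$$r_v=p\,h_O(v,*)\log(e/\pi_v)\quad\text{if }\pi_v>0\text{ and either }\pi_v\le e^{-K/2}\text{ or }p\,h(v,*)>K,$$

and $r_v=0$ otherwise. Note that $\pi_v=0$ implies $\pi_v^+=0$.

*Step 1: The terms $\mathsf T_K$.* For $i\in O$ and every $v$,

$$P_{i|U}(a)\ge e^{-3M}\max\{\pi_vq_{v,i}(a),\ q_{*,i}(a)\}.\tag{12}$$

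If $u\le\sum_vu_v$, then $u\le N\max_vu_v$. Therefore, for $s>0$,

$$u\big(\log(u/s)-K\big)_+\le N\sum_vu_v\big(\log(Nu_v/s)-K\big)_+.\tag{13}$$

Take $u=P_{ij|U}(a,b)$, $s=P_{i|U}(a)P_{j|U}(b)$, and $u_v=e^{2M}\pi_vq_{v,i}(a)q_{v,j}(b)$. When $u_v>0$, (12) gives

$$\frac{Nu_v}s\le e^{9M}\min\Big\{\frac1{\pi_v},\ \frac{q_{v,i}(a)}{q_{*,i}(a)},\ \frac{q_{v,j}(b)}{q_{*,j}(b)}\Big\}.$$

Assume $K\ge18M$. A summand in (13) can be nonzero only if $\pi_v\le e^{-K/2}$ and both likelihood ratios are at least $4$. Its logarithmic factor is then at most $\log(1/\pi_v)$. The set $\{q_{v,i}\ge4q_{*,i}\}$ has $q_{v,i}$-measure at most $8h_i(v,*)$. Hence

$$p^2\sum_{i\ne j\in O}\mathsf T_K(P_{ij|U}\|P_{i|U}P_{j|U})\le64e^{3M}\sum_v\pi_vr_v^2.\tag{14}$$

Next take $u=P_{i|R^+}(a)$, $s=P_{i|U}(a)$, and $u_v=e^{2M}\pi_v^+q_{v,i}(a)$. Now $Nu_v/s\le e^{6M}\min\{1/\pi_v,\ q_{v,i}(a)/q_{*,i}(a)\}$. The same argument gives

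$$p\sum_{i\in O}\mathsf T_K(P_{i|R^+}\|P_{i|U})\le8e^{3M}\sum_v\pi_v^+r_v.\tag{15}$$

*Step 2: The Hellinger terms.* Let $\mu$ be the conditional law of $X_O$ given $X_U$, and restrict each $Q_v$ to the coordinates in $O$. Splitting $\mu$ in proportion to $\pi_vQ_v$ writes it as a mixture $\sum_v\beta_v\mu_v$ with $\beta_v\mu_v\le e^{2M}\pi_vQ_v$. Thus

$$\sum_v\beta_vD(\mu_v\|Q_v)\le2M+\sum_v\beta_v\log(\pi_v/\beta_v)\le2M.$$

Since $Q_v$ is a product, $2\sum_{i\in O}\mathsf h(\mu_{v,i},q_{v,i})\le D(\mu_v\|Q_v)$. Convexity of $\mathsf h$ and the bound $\beta_v\le e^{2M}\pi_v$ now give

$$p\sum_{i\in O}\mathsf h(P_{i|U},q_{*,i})\le2M+2p\sum_v\beta_vh_O(v,*)\le2M+2K+2e^{2M}\sum_v\pi_vr_v.$$

The same bound holds with $R^+,\pi^+$ in place of $U,\pi$, keeping the same $*$ and $r_v$. Together with (15) and the first assertion of Lemma 3, this yields

$$p\,\mathcal D^z\le CK^2+\mathcal E,\qquad \mathcal E=CKe^{3M}\sum_v(\pi_v+\pi_v^+)r_v.\tag{16}$$

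*Step 3: Integrating the errors.* Let $\bar{\mathbb E}$ denote expectation with $X\sim\bar Q$. We claim that

$$\mathcal J:=\int\bar{\mathbb E}\sum_v\pi_vr_v^2\,dt\le Ce^{3M-K/8}.\tag{17}$$

We have $\pi_v\log^2(e/\pi_v)\le C\pi_v^{3/4}\le Ce^M\pi_v^{1/4}\sqrt{\pi_v\pi_*}$. If $r_v\ne0$, then also $\pi_v^{1/4}\le e^{-K/8+ph(v,*)/8}$. Thus

$$\sum_v\pi_vr_v^2\le Ce^{M-K/8}\sum_{v,v'}\sqrt{\pi_v\pi_{v'}}\;p^2h_O(v,v')^2e^{ph(v,v')/8}.$$

Fix $v,v'$. For fixed $Y$, the $\bar Q$-mean of $\sqrt{\pi_v\pi_{v'}}$ equals

$$\frac1N\prod_{i\in U}(1-h_i)\le\prod_{i\in R}(1-h_i).$$

Expanding $h_O^2$ and averaging over $Y$ gives

$$\mathbb E\Big[h_O^2\prod_{i\in R}(1-h_i)\Big]\le(1-p)\sum_{j,l}h_jh_l\prod_{i\ne j,l}(1-ph_i)\le e^2(1-p)h^2e^{-ph}.$$

Since $dt=dp/(p(1-p))$,

$$\int p^2(1-p)h^2e^{-7ph/8}\,dt=\int_0^1ph^2e^{-7ph/8}\,dp\le(8/7)^2.$$

Summing over at most $e^{2M}$ pairs proves (17).

Now $P\le e^M\bar Q$, so (14) and (17) imply (11) when $C_1$ is large. Also $\bar{\mathbb E}[\pi_v^+\mid Y,X_U]=\pi_v$, and $r_v$ is a function of $(Y,X_U)$. By Cauchy–Schwarz,

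$$\int\mathbb E\mathcal E^2\,dt\le CK^2e^{7M}\mathcal J\le1$$

for large $C_1$. For nonnegative numbers, $y\le a+\mathcal E$ implies $y^2\le2ay+\mathcal E^2$. Apply this to (16) and use Lemma 4 to obtain (10). ∎

## Appendix D: Proof of Proposition 1

*Step 1: A two-sided cover.* Let $\bar Q$ be the average of the products covering $P$, and let $P'=(1-1/M)P+\bar Q/M$. Then $e^{-M}\bar Q\le P'\le e^M\bar Q$.

By (2), $\mathrm{Gap}_{\rm U}(\bar Q,\gamma)\le w(\gamma)M$. Another application of (2) gives

$$\mathrm{Gap}_{\rm U}(P',\gamma)\le\mathrm{Gap}_{\rm U}(P,\gamma)+2w(\gamma).$$

Conditioning on a binary variable raises a mutual information by at most $\log2$. So $\Lambda(P')\ge\Lambda(P)/2-\log2$. It therefore suffices to treat $P'$.

From now on, assume that $P$ satisfies the hypotheses of Lemma 5, and take $K$ as there. Write $G=\mathrm{Gap}_{\rm U}(P,\gamma)$. The parameters $0<\epsilon\le1$ and $k\ge1$ will be chosen at the end.

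*Step 2: Integration by parts.* For each $S$ with $\gamma(S)>0$, let $\xi_S$ be a gamma variable of shape $k\gamma(S)$ and scale $1$. Take these independent of each other and of $(X,Y)$. Put

$$Z_i=\sum_{S\ni i}\xi_S,\qquad \tau_{ij}=\sum_{S:\,i\in S,\ j\notin S}\xi_S,\qquad z_i=\epsilon\min\Big\{1,\frac{(Z_i-k)_+}{\sqrt k}\Big\}.$$

Call $i$ *active* if $k<Z_i<k+\sqrt k$. Each $Z_i$ is gamma of shape $k$. By the central limit theorem and continuity in $k$, the probability that $i$ is active is at least an absolute constant $c_1>0$.

Let $b_S=\sum_{i\in S}b_i(z)$. By (8),

$$\mathbb E\sum_S(\xi_S-k\gamma(S))b_S\le k\sum_S\gamma(S)H(X_S)-kH(X)=kG.$$

By (9), almost everywhere,

$$\frac{\partial b_S}{\partial\xi_S}=\frac\epsilon{\sqrt k}\sum_{i\in S\text{ active}}\ \sum_{j\notin S}a_{ij}(z).$$

A gamma variable $\xi$ of shape $a$ satisfies $\mathbb E[(\xi-a)F(\xi)]=\mathbb E[\xi F'(\xi)]$ for bounded Lipschitz $F$. Applying this to each $\xi_S$ gives

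$$\frac\epsilon{\sqrt k}\,\mathbb E\sum_{i\text{ active}}\sum_{j\ne i}\tau_{ij}a_{ij}(z)\le kG.$$

For active $i$, let $B_i=\{j\ne i:\tau_{ij}<s_0k/4\}$. For other $i$, let $B_i=\emptyset$. Define

$$\mathcal B=\mathbb E\sum_i\sum_{j\in B_i}a_{ij}(z).$$

Lemma 4 gives $\mathbb E\sum_{i\text{ active}}\lambda_i(z)\ge c_1\Lambda/e$. Therefore

$$\frac{c_1}e\Lambda\le\frac{4\sqrt k}{\epsilon s_0}\,G+\mathcal B.\tag{18}$$

*Step 3: Close pairs.* Call distinct indices $j,l$ *close* if

$$\sum_{S\ni j,l}\xi_S\ge(1-s_0/2)k.$$

This sum is gamma of shape at most $(1-s_0)k$. By Chernoff's bound, each fixed pair is close with probability at most $\eta=e^{-ck}$.

Any two distinct elements $j,l$ of $B_i\cup\{i\}$ are close. Indeed, $i$ is then active, and the displayed sum is at least $Z_i-\tau_{ij}-\tau_{il}$, where $\tau_{ii}=0$.

*Step 4: Bounding $\mathcal B$.* For fixed $\xi$, the event $\{i,j\in O\}$ is independent of $U\setminus\{i,j\}$. Its probability is $(1-p(t+\epsilon))^2$. Hence

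$$\mathcal B\le C\int p^2\,\mathbb E\sum_{i\in O}\sum_{j\in B_i\cap O}I(X_i;X_j\mid X_U)\,dt.$$

Apply Lemma 3 to $(X_i,X_j)$ conditionally on $X_U$, with $W=X_{R^+}$. This gives $\mathcal B\le C(\mathcal B_1+\mathcal B_2+\mathcal B_3)$, one term for each term of that lemma.

The quantity $I(X_i;X_j\mid X_{R^+})$ does not depend on $\xi$, and all pairs counted are close. Consequently

$$\mathcal B_1\le K\eta\int p^2\,\mathbb E\sum_{i\ne j\in O}I(X_i;X_j\mid X_{R^+})\,dt\le K\eta\sum_{i\ne j}a_{ij}(0)=K\eta\Lambda.$$

By (11), $\mathcal B_3\le1$. The remaining term is

$$\mathcal B_2=\int p^2\,\mathbb E\sum_{i\in O}D(P_{i|R^+}\|P_{i|U})\sum_{j\in B_i\cap O}\mathsf h(P_{j|R^+},P_{j|U})\,dt.$$

For $j\in O$, put $m_j=\mathsf h(P_{j|R^+},P_{j|R})$. These variables do not depend on $\xi$, lie in $[0,1]$, and have sum at most $\mathcal D^0$. Let $\mathbb E_U$ denote conditional expectation given $(\xi,Y,X_U)$. Since $P_{j|U}=\mathbb E_UP_{j|R^+}$ and $R\subseteq U$, convexity gives

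$$\mathsf h(P_{j|R^+},P_{j|U})\le2m_j+2\mathbb E_Um_j.$$

Define $\Xi\ge0$ by $\Xi^2=\sum m_jm_l$, summed over ordered close pairs in $O$. Independence of $\xi$ from $(X,Y)$ gives

$$\mathbb E\Xi^2\le\eta\,\mathbb E(\mathcal D^0)^2.$$

By Step 3, the sum $m=\sum_{j\in B_i\cap O}m_j$ satisfies $m^2\le m+\Xi^2$. So $m\le1+\Xi$, simultaneously for all $i$. It follows that

$$\mathcal B_2\le\int p^2\,\mathbb E\big[\mathcal D^z(4+2\Xi+2\mathbb E_U\Xi)\big]\,dt\le C\epsilon\Lambda+C\sqrt\eta\,(K^2\Lambda+1).$$

The last inequality uses Lemma 4, Cauchy–Schwarz, and (10) for both $z$ and $0$. Altogether,

$$\mathcal B\le C(\epsilon+K^2\sqrt\eta)\Lambda+C,$$

where $C$ does not depend on $\epsilon$ or $k$.

Choose $\epsilon$ to be a small absolute constant. Then take $k=C_2\log M$, with $C_2$ a large absolute constant. Since $K=C_1M$, we obtain $\mathcal B\le c_1\Lambda/(2e)+C$. Substituting into (18) gives $\Lambda\le CG\sqrt{\log M}+C$. ∎

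## Appendix E: Proof of Theorem 2

By (1), it suffices to treat the upper gap. By Lemma 1, we may replace $\gamma$ by a partition with $\sigma(\gamma)\ge s_0$, $w(\gamma)\le1/s_0$, and $\mathrm{Gap}_{\rm U}(P,\gamma)\le C\Delta$.

Suppose that $P(E)\ge1/2$. Applying (2) to the indicator of $E$, and using Theorem 1, gives $\mathrm{Gap}_{\rm U}(P_E,\gamma)\le C\Delta$. If $P_E$ is also $M$-covered with $M\ge2$, then Proposition 1 and Lemma 2 give

$$\mathrm{Mix}(P_E)\le C\Delta\sqrt{\log M}.\tag{19}$$

Put $M_*=(C_3\Delta/\delta)^4$, with $C_3\ge7$ a large absolute constant. Suppose that $M>M_*$. Apply part 2) of Lemma 2 to $P_E$, with $\theta=M^{-1/4}$. We obtain $E'\subseteq E$ with $P(E\setminus E')\le M^{-1/4}$, such that $P_{E'}$ is covered with parameter at most

$$C\Delta M^{1/4}\sqrt{\log M}\le C\Delta M^{3/4}\le M/2.$$

Start with $E$ equal to the whole space. Point masses are products, so $P$ is $M$-covered for some finite $M\ge2$. Repeat the preceding step, halving $M$ each time, until $M\le M_*$. The total probability removed is at most

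$$M_*^{-1/4}\sum_{r\ge0}2^{-r/4}\le7M_*^{-1/4}\le\delta.$$

In particular, $P(E)\ge1/2$ at every stage. At the end, (19) with $M=M_*$ is the required bound. ∎

## Appendix F: Proof of Theorem 3

We first recall the example of [9, Theorem 2.12]. Let $r\ge1$ and $n=2^{2r+1}$, and identify $[1:n]$ with $\mathbb F_2^{2r+1}$. Let $\mu$ be uniform on the Reed–Muller code of polynomials of degree at most $r$.

This code is self-dual, of dimension $n/2$. The complement of an information set $A$ is therefore also an information set. So each of $X_A$ and $X_{A^c}$ determines the codeword.

Give each affine hyperplane weight $1/(n-1)$. This is a fractional partition with $w(\gamma)=2$ and $\sigma(\gamma)=n/(2(n-1))>1/2$. The restriction of the code to a hyperplane has dimension $\sum_{l\le r}\binom{2r}l$. Hence

$$\mathrm{Gap}_{\rm U}(\mu,\gamma)=\binom{2r}r\log2\le\frac n{4\sqrt r}.\tag{20}$$

Choose the largest $r$ with $\delta n/\sqrt r\le\Delta/2$. The value $r=1$ is admissible. By maximality, $\delta n\ge\Delta\sqrt r/8$. It follows that $\Delta/\delta\le8n\le2^{6r}$, and hence

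$$\delta n\ge c\Delta\sqrt{\log(\Delta/\delta)}.\tag{21}$$

Let $P$ be the mixture of $\mu$, with weight $2\delta$, and the point mass at the zero word. By (2) and (20),

$$\mathrm{Gap}_{\rm U}(P,\gamma)\le\frac\Delta4+\log2\le\sigma(\gamma)\Delta.$$

Suppose that $P(E)\ge1-\delta$. Since $n\ge8$, the nonzero codewords in $E$ have $P$-measure at least $\delta/2$. They are equally likely, and there are at least $2^{n/2}/4$ of them. Under $P_E$, (3) therefore gives

$$\mathrm{Mix}(P_E)\ge I(X_A;X_{A^c})=H(X)\ge\frac\delta2\Big(\frac n2-2\Big)\log2\ge\frac{\delta n\log2}8.$$

Combine this with (21). ∎

## Appendix G: Proofs of the Corollaries

We use the following consequence of Jensen's inequality, valid for all laws $\nu,\mu,\mu'$:

$$2\mathsf B(\mu,\mu')\le D(\nu\|\mu)+D(\nu\|\mu').\tag{22}$$

When applying Theorem 2, choose $W$ under $P_E$ with cost at most $\mathrm{Mix}(P_E)+1$. Let $\nu_\omega$ be the conditional law of $X$ given $W=\omega$, and let $Q_\omega$ be the product of its marginals.

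*Proof of Corollary 1.* Part 1) follows from (3). For part 2), take $\delta=1/4$. By (22),

$$2\,\mathbb E\,\mathsf B(P,Q_W)\le\mathbb E\big[D(\nu_W\|P)+D(\nu_W\|Q_W)\big]\le\log\frac1{P(E)}+\mathrm{Mix}(P_E)+1.$$

Some value of $W$ is at least as good as the average. ∎

*Proof of Corollary 2.* Take $\delta=1/n$ and $\Delta=\max\{4,\mathrm{Gap}_{\rm U}/\sigma\}$. Then $\mathrm{Mix}(P_E)=o(n)$. Extend $W$ by one new symbol on $E^c$, which gives $I(X;W)=o(n)$ under $P$.

Marton's inequality [14] states that $\bar d_n(\nu,Q)\le\sqrt{D(\nu\|Q)/(2n)}$ for every product $Q$. The mean transportation distance is therefore at most

$$\delta+\sqrt{\frac{\mathrm{Mix}(P_E)+1}{2n}}=o(1).$$

For sharpness, take $\mu$ from Appendix F. By (20), its gap is $O(n/\sqrt{\log n})$. By (3), $\mathrm{Mix}(\mu)\ge(n/2)\log2$. For binary variables, Fano's inequality shows that a law within $\bar d_n$-distance $d\le1/2$ of a product has total correlation at most $2nh_2(d)$, where $h_2$ is the binary entropy. The conclusion of the corollary would thus force $\mathrm{Mix}(\mu)=o(n)$, a contradiction. ∎

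*Proof of Corollary 3.* Let $P(x)=Z^{-1}\prod_Sg_S(x_S)^{\gamma(S)}$. Direct calculation gives

$$\mathrm{Gap}_{\rm U}(P,\gamma)+\sum_S\gamma(S)D(P_{X_S}\|g_S)=-\log Z\le\sigma\Delta.\tag{23}$$

Apply Theorem 2 with $\delta=1/4$. Conditioning on the indicator of $E$ gives

$$P(E)\,D((P_E)_S\|g_S)\le D(P_{X_S}\|g_S)+\log2.$$

Use (22) with $\nu=(\nu_W)_S$, and apply data processing. This yields

$$2\,\mathbb E\,\mathsf B(g_S,(Q_W)_S)\le\mathrm{Mix}(P_E)+1+\tfrac43\big(D(P_{X_S}\|g_S)+\log2\big).$$

Average with weights $\gamma(S)/w(\gamma)$, and use (23) together with $\sigma\le1\le w(\gamma)$. Then choose a value of $W$. ∎

*Proof of Corollary 4.* The uniform law $P$ on $A$ has gap at most $\sigma\log L$. Apply Theorem 2 and then part 2) of Lemma 2, with $\delta=\theta=1/200$. We obtain $A'\subseteq A$ with $|A'|\ge0.99|A|$ whose uniform law is at most $\sum_{v\le N}Q_v$, where

$$\log N\le C\log L\,\sqrt{\log\log L}.$$

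Every $x\in A'$ then has $Q_v(x)\ge1/(N|A|)$ for some $v$.

For sharpness, let $A$ be the code of Appendix F. By (20), we may take $\log L=O(n/\sqrt{\log n})$. The code is the graph of a bijection between the values on two complementary sets of coordinates. So Cauchy–Schwarz gives $\sum\sqrt{\mu Q}\le2^{-n/4}$ for every product $Q$.

In any covering as in the corollary, one set contains at least $0.99|A|/N$ codewords. Its product measure satisfies $\sum\sqrt{\mu Q_v}\ge0.99N^{-3/2}$. Hence $\log N\ge cn\ge c\log L\sqrt{\log\log L}$ for large $n$. ∎
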